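# The sharp dimension boundary for model-free controlled variable selection via data splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Guo and Zou select variables in sufficient dimension reduction by multiplying regression coefficients computed on two halves of a sample. Their proof of false discovery rate (FDR) control assumes sure screening, weak dependence, and a rate condition. For standard normal covariates, that condition restricts the number $q$ of screened variables to $o(n^{1/3})$. We show that the unchanged procedure controls the FDR whenever $q^2=o(n\eta_n)$, where $\eta_n\to\infty$ is the number of detectable signals. The result needs slightly more than six moments, imposes no separate dependence condition, and allows the screening to miss active variables. It follows from a finite-sample bound that holds for every first-stage estimator. We also prove that the condition $q^2=o(n\eta_n)$ cannot be weakened, even by a slowly growing factor. Finally, for sub-Gaussian data, an iterated second stage controls the FDR whenever $q\log^2n=o(n)$, however slowly $\eta_n$ diverges.

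## 1 Introduction

Sufficient dimension reduction describes how a response $Y$ depends on covariates $X=(X_1,\ldots,X_p)^\top$ without specifying a link function (Li, 1991). The corresponding selection problem is to identify the active set $\mathcal A$ of covariates on which the conditional law of $Y$ given $X$ depends. Since exact recovery is seldom possible, one asks for control of the false discovery rate (FDR; Benjamini and Hochberg, 1995).

The knockoff filter estimates the number of false discoveries by counting negative statistics (Barber and Candès, 2015). Its model-free version requires the law of $X$ (Candès et al., 2018). Du et al. (2023) and Dai et al. (2023) obtained suitable statistics by splitting the sample. Han, Guo and Zou (2022), henceforth HGZ, combined this device with least squares regression of transformed responses, and called the result model-free selection via data splitting (MFSDS). Their Theorem 4.2 gives asymptotic FDR control under seven assumptions and a rate condition. Even for standard normal covariates, that condition forces the number $q$ of screened variables to satisfy $q^3=o(n)$; see Remark 2.

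Related results have restrictions of their own. Zhao and Xing (2022) analyzed a similar product statistic under weak dependence and a condition implying $p^3=o(n)$. Guo et al. (2024) avoid screening by using decorrelated scores, which rely on sparse nuisance parameters. Wen, Ren and Zou (2026) treat general importance measures, assuming a linear expansion whose remainder is uniformly negligible. Zhang (2026) showed that thresholds of this type can fail when the null statistics are dependent.

There is a real obstacle to enlarging the range of $q$. The working linear model is misspecified, so least squares can have a bias of order $q/n$. This exceeds the standard error once $q\gg\sqrt n$ (Mammen, 1993; Chang, Kuchibhotla and Rinaldo, 2023). For a single coefficient, the obstacle has been passed by changing the estimator (Chang, Kuchibhotla and Rinaldo, 2023; Agrawalla, Balasubramanian and Ghosal, 2025; Chang and Kuchibhotla, 2026). We show that FDR control passes it with the estimator unchanged. What matters is that the total squared standardized bias, of order $q^2/n$, be small compared with the number of discoveries.

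Our contributions are as follows.

1. We bound the excess false discovery proportion of MFSDS in finite samples, for an arbitrary first stage.
2. We deduce asymptotic FDR control when $q^2=o(n\eta_n)$, without the sure screening and dependence assumptions of HGZ and with weaker signals. If $\eta_n\asymp q$, this covers every $q=o(n)$.
3. We show that the boundary is sharp, using uncorrelated covariates and a single-index response.
4. We give an iterated second stage that remains valid beyond the boundary.

Section 2 sets up the problem and Section 3 describes the procedures. Section 4 states the results, and Section 5 lists what remains open. The theorems are proved in the Appendix and the lemmas in the Supplementary Material.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The $L^t$ norm of a random vector or matrix is that of its Euclidean or Frobenius norm. The $j$th coordinate vector is $e_j$, and $B_j$ is the $j$th row of $B$, written as a column. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Positive constants $c,C$ may change from line to line. They depend only on the quantities $H,K,m,\theta$ introduced below.

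## 2 Problem and model formulation

Fix $H$ transformations $f=(f_1(Y),\ldots,f_H(Y))^\top$, such as centered slice indicators. Assume $\mathbb EX=0$ and $\mathbb Ef=0$, and put
$$B=\{\mathbb E(XX^\top)\}^{-1}\mathbb E(Xf^\top).$$
Under the linearity condition, the columns of $B$ lie in the central subspace (Li, 1991; Yin and Cook, 2002). Hence $B_j=0$ for $j\in\mathcal A^c$. We assume this last property throughout and use nothing else about $\mathcal A$. Let $\mathcal F\subseteq\mathbb R^H$ be the span of the support of $f$.

The data are $2n$ independent copies of $(X,Y)$, with $n\ge3$. For a selected set $\widehat{\mathcal A}$, write
$$R=|\widehat{\mathcal A}|,\qquad \mathrm{FDP}=\frac{|\widehat{\mathcal A}\cap\mathcal A^c|}{R\vee1},\qquad \mathrm{FDR}=\mathbb E(\mathrm{FDP}).$$

## 3 Variable selection via FDR control

### 3.1 Least squares procedure

Split the data into halves $\mathcal D_1$ and $\mathcal D_2$. A *first stage* is any rule that computes from $\mathcal D_1$ a set $\mathcal S$ of size $q\geq1$, together with vectors $\widehat B_{1j}\in\mathbb R^H$ and scales $s_{1j}>0$ for $j\in\mathcal S$. HGZ use least squares with $\mathcal S=\{1,\ldots,p\}$ in low dimensions, and the Lasso in high dimensions.

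Let $(x_i,f_i)$, $1\le i\le n$, be the values of $(X_{\mathcal S},f)$ in $\mathcal D_2$. Define
$$\widehat\Sigma=\frac1n\sum_ix_ix_i^\top,\qquad \widehat B_2=\widehat\Sigma^{-1}\frac1n\sum_ix_if_i^\top,\qquad s_{2j}^2=\frac{(\widehat\Sigma^{-1})_{jj}}n .$$
The statistics are
$$W_j=\frac{\widehat B_{1j}^\top\widehat B_{2j}}{s_{1j}s_{2j}}\quad(j\in\mathcal S),\qquad W_j=0\quad(j\notin\mathcal S).\tag{1}$$
MFSDS selects $\widehat{\mathcal A}=\{j:W_j\ge L\}$, where
$$L=\min\Big\{t\in\{|W_1|,\ldots,|W_p|\}\setminus\{0\}:\ \frac{c_L+\#\{j:W_j\le-t\}}{\#\{j:W_j\ge t\}\vee1}\le\alpha\Big\}\tag{2}$$
and $\min\emptyset=\infty$. Our results hold for both offsets $c_L\in\{0,1\}$ used by HGZ. If the second-stage estimator is undefined, we set all $W_j$ to zero.

We will use one consequence of (2) repeatedly. For any $t>0$,
$$1+\#\{j:W_j\le-t\}\le\alpha\,\#\{j:W_j\ge t\}\quad\Longrightarrow\quad\{j:W_j\ge t\}\subseteq\widehat{\mathcal A}.\tag{3}$$

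### 3.2 Iterated procedure

To remove the bias of $\widehat B_2$, we replace it by a preconditioned gradient iteration that uses fresh observations at each step. Such iterations are standard in stochastic approximation. Agrawalla, Balasubramanian and Ghosal (2025) use a one-pass method for inference on a single contrast in nearly linear dimension. The fold sizes below are chosen so that the bias is small in all coordinates at once, while almost all of $\mathcal D_2$ is kept for the last step.

**Algorithm 1 (Iterated MFSDS).**

- **Step 1** (Folds). Run the first stage. Put $\kappa=q\log^2n/n$, $n_0=\lfloor n\min(\kappa^{1/4},1/4)\rfloor$ and $J=\lceil\log n\rceil$. Divide $\mathcal D_2$ into folds $I_0,\ldots,I_{J+1}$. The folds $I_0$ and $I_J$ have size $n_0$, the folds $I_1,\ldots,I_{J-1}$ have size $\lfloor n_0/J\rfloor$, and $I_{J+1}$ holds the rest.
- **Step 2** (Preconditioning). Compute $\widehat\Omega=(n_0^{-1}\sum_{i\in I_0}x_ix_i^\top)^{-1}$.
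- **Step 3** (Iteration). Starting from $\Theta_0=0$, compute
$$\Theta_l=\Theta_{l-1}+\widehat\Omega\,\frac1{|I_l|}\sum_{i\in I_l}x_i(f_i^\top-x_i^\top\Theta_{l-1}),\qquad l=1,\ldots,J+1 .$$
- **Step 4** (Selection). Apply (1) and (2) with $\widehat B_2=\Theta_{J+1}$ and $s_{2j}^2=\widehat\Omega_{jj}/n$.

## 4 Theoretical results

Condition on $\mathcal D_1$, and let $(x,f)$ be a fresh copy of $(X_{\mathcal S},f)$. Put
$$\Sigma=\mathbb E(xx^\top),\qquad\Omega=\Sigma^{-1},\qquad B^{\mathcal S}=\Omega\,\mathbb E(xf^\top),\qquad\varepsilon=f-(B^{\mathcal S})^\top x .$$
Then $\mathbb E(x\varepsilon^\top)=0$, although $\mathbb E(\varepsilon\mid x)$ need not vanish. We measure the error of the screening by
$$\omega=n\sum_{j\in\mathcal S}\|B_j^{\mathcal S}-B_j\|^2 .$$
Sure screening gives $\omega=0$. In general, $B^{\mathcal S}-B_{\mathcal S}$ is the coefficient matrix of the projection of $B_{\mathcal S^c}^\top X_{\mathcal S^c}$ on $X_{\mathcal S}$. So $\omega$ is at most $n\sum_{j\notin\mathcal S}\|B_j\|^2$ times the condition number of $\operatorname{cov}(X)$.

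Let $K\ge1$ be a constant.

**Assumption 1 (Design matrix).** The eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**Assumption 2 (Moments).** For some $\theta\in(0,1]$ and $m>4+2\theta$, we have $\|f\|_{L^m}\le K$ and $\|u^\top x\|_{L^m}\le K$ for all unit vectors $u$.

**Assumption 3 (Nondegeneracy).** For all $j\in\mathcal S\cap\mathcal A^c$ and unit vectors $a\in\mathcal F$, we have $\mathbb E\{(e_j^\top\Omega x)^2(a^\top\varepsilon)^2\}\ge1/K$.

Define
$$\gamma=\frac qn+\frac1{\sqrt n},\qquad\Lambda=1+\omega+q\gamma^\theta .$$
If $m>6$, we may take $\theta=1$, and then $\Lambda\asymp1+\omega+q^2/n$.

**Theorem 4.1 (Finite-sample FDR bound).** *Consider MFSDS with any first stage. For every value of $\mathcal D_1$ at which Assumptions 1–3 hold, every $\alpha\in(0,1)$ and every $k\ge1$,*
$$\mathbb E\{(\mathrm{FDP}-\alpha)_+\,\mathbb I(R\ge k)\mid\mathcal D_1\}\le C(\Lambda/k)^c .$$
*In particular, $\mathbb E(\mathrm{FDP}\mid\mathcal D_1)\le\alpha+C(\Lambda/k)^c+\Pr(0<R<k\mid\mathcal D_1)$.*

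The theorem assumes nothing about the signals or the accuracy of the first stage. Unlike Theorem 4.1 of HGZ, it involves no unevaluated conditional sign probabilities.

For an asymptotic statement, it remains to guarantee enough discoveries. Let $q\le\bar q_n$ for a nonrandom sequence $\bar q_n$.

**Assumption 4 (Signals and first stage).** There are nonrandom $\beta_n>0$ and $\eta_n\to\infty$ with $n\beta_n^2/\log(e\bar q_n/\eta_n)\to\infty$ such that:

- (a) with probability tending to one, $\mathcal C=\{j\in\mathcal S:\|B_j\|\ge\beta_n\}$ has at least $\eta_n$ elements;
- (b) for every fixed $\epsilon>0$, all but $o_p(\eta_n)$ indices $j\in\mathcal S$ satisfy $\|\widehat B_{1j}-B_j\|\le\epsilon\beta_n$ and $1/(2K)\le ns_{1j}^2\le2K$.

**Theorem 4.2 (Asymptotic FDR control).** *Suppose that Assumptions 1–3 hold with probability tending to one, that Assumption 4 holds, and that $\omega=o_p(\eta_n)$. Suppose also that*
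$$\bar q_n\big(\bar q_n/n+n^{-1/2}\big)^\theta=o(\eta_n).\tag{4}$$
*Then, for every $\alpha\in(0,1)$, MFSDS satisfies*
$$\mathrm{FDP}\le\alpha+o_p(1),\qquad\limsup_{n\to\infty}\mathrm{FDR}\le\alpha,\qquad|\mathcal C\setminus\widehat{\mathcal A}|=o_p(\eta_n).$$
*For $\theta=1$, condition (4) is equivalent to $\bar q_n^2=o(n\eta_n)$.*

For the low-dimensional procedure, $\omega=0$, and the proof shows that Assumption 4(b) follows from the other hypotheses.

**Remark 1.** The hypotheses compare with those of HGZ as follows.

- Their dependence assumption is dropped. Dai et al. (2023) also derive weak dependence from eigenvalue bounds, in Gaussian linear models under sure screening.
- Sure screening is relaxed to $\omega=o_p(\eta_n)$.
- Their signals must satisfy $n\|B_j\|^2\gg\bar q_n\log\bar q_n$, while ours need $n\|B_j\|^2\gg\log(e\bar q_n/\eta_n)$. Both theorems require the signals to dominate the first-stage error, but we allow $o_p(\eta_n)$ exceptions.
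- The moment assumptions are not nested. We bound moments in every direction, whereas they bound a moment of the largest coordinate of $\Omega x\varepsilon^\top$. Ours covers the $t(5)$ covariates in their simulations, with any $\theta<1/2$.
- Assumption 3 and the bounds on $s_{1j}$ are not among their listed hypotheses. Conditions of this kind are used in their normal approximation and in their analysis of the signals.

**Remark 2.** The rate condition of HGZ implies $c_{np}a_{np}\upsilon_n\sqrt{n\bar q_n}\to0$. Here $c_{np}\gtrsim n^{-1/2}$, $\upsilon_n\ge1$, and $a_{np}$ is the order of the largest absolute row sum of $\widehat\Sigma-\Sigma$. For standard normal covariates $a_{np}\gtrsim q/\sqrt n$, so their condition forces $q^3=o(n)$. Theorem 4.2 with $\theta=1$ always allows $q\asymp\sqrt n$. It allows every $q=o(n)$ when $\eta_n\asymp q$.

The next theorem shows that the boundary is exact. Its examples satisfy the following condition, which implies Assumption 2 for every $m$ after enlarging $K$.

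**Assumption 5 (Sub-Gaussian tails).** We have $\mathbb E\exp(\|f\|^2/K^2)\le2$ and $\mathbb E\exp\{(u^\top x)^2/K^2\}\le2$ for all unit vectors $u$.

**Theorem 4.3 (Sharpness).** *Let $\alpha\in(0,1)$. Let $\eta_n\to\infty$ and $q=q_n=o(n)$ be integers with $\liminf q^2/(n\eta_n)>0$. For large $n$ there are single-index models with $p=q$, $|\mathcal A|=\eta_n$ and $\operatorname{cov}(X)=I$, which satisfy the linearity condition and Assumptions 1, 3 and 5 with $\mathcal S=\{1,\ldots,p\}$, and which have the following properties.*

1. *There is a first stage satisfying Assumption 4, with $\omega=0$, for which MFSDS has $\liminf\mathrm{FDR}>\alpha$.*
2. *If $q^2/\{n\eta_n\log(q/\eta_n)\}\to\infty$, the models can be chosen so that MFSDS with least squares on both halves has $\mathrm{FDP}\to1$ in probability.*

The response in these models is binary, so changing the transformations does not help. For example, let $p\asymp n^a$ and $\eta_n\asymp n^b$ with $0<b\le a<1$. The low-dimensional procedure is valid if $b>2a-1$, and its FDP can tend to one if $b<2a-1$.

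In discussing the Lasso, HGZ suggest the wider range $|\mathcal A|\upsilon_n^2\sqrt{q/n}\to0$, obtained by using an entrywise rate for $a_{np}$. The choice $(a,b)=(0.7,0.1)$, for which $\upsilon_n=1$, shows that this condition is insufficient with a least squares first stage.

Algorithm 1 is not subject to the boundary.

**Theorem 4.4 (FDR control in nearly linear dimension).** *Under Assumptions 1, 3 and 5, Algorithm 1 with any first stage satisfies, for all $\alpha\in(0,1)$ and $k\ge1$,*
$$\mathbb E\{(\mathrm{FDP}-\alpha)_+\,\mathbb I(R\ge k)\mid\mathcal D_1\}\le C\Big(\frac{1+\omega}k+\frac{q\log^2n}n\Big)^c .$$
*Moreover, Theorem 4.2 holds for Algorithm 1 with Assumption 2 replaced by Assumption 5 and (4) replaced by $\bar q_n\log^2n=o(n)$.*

The proof also shows that the standardized coordinates of the iterated estimator have the usual sandwich variances, up to $o(1)$. The extra splitting therefore costs nothing to first order.

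## 5 Discussion

For MFSDS, the bias from misspecification and the bias from omitted variables enter through one sum, $q^2/n+\omega$. The procedure is reliable when the number of discoveries diverges and dominates this sum.

Several questions remain. The boundary is exact over the first stages allowed by Assumption 4. For the particular case of a least squares first stage, our two bounds differ by the factor $\log(q/\eta_n)$, and we have no lower bound specific to the Lasso. We do not know whether the logarithms in Theorem 4.4 are necessary. Finally, the exponents $c$ produced by our proofs are small, and we have not studied Algorithm 1 numerically.

## Appendix

We first state five lemmas and then prove the theorems. The first lemma compares the two tails of weighted statistics at all thresholds at once. A nonrandom bias $b$ enters only through $\|b\|^2$, with no logarithmic factor. This is what makes the boundary exact.

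**Lemma A.1 (Uniform symmetry).** *Let $\mathcal J$ be a nonempty set with $|\mathcal J|\le q$, let $1\le k\le q$, and put $\ell=\log(eq/k)$. Let $Z\in\mathbb R^{\mathcal J}$ be a sum of independent centered vectors with entries bounded by $\tau$, and suppose $\operatorname{var}(Z_j)\ge1/(2K)$ for all $j$. Let $w_j>0$, $b_j$ and $\delta>0$ be constants, and let $T_j$ be arbitrary random variables. Put*
$$D=\#\{j:|T_j-Z_j-b_j|>\delta\},\qquad V_\pm(t)=\#\{j:\pm w_jT_j\ge t\},$$
$$\Psi=\sup_{t>0}\frac{|V_+(t)-V_-(t)|}{k+V_+(t)+V_-(t)} .$$
*Then $\mathbb E\Psi\le C\rho^{1/4}$, where*
$$\rho=\frac{\|\operatorname{cov}Z\|+\|b\|^2+\mathbb ED}k+\delta\ell^{1/2}+\tau^{1/2}\ell^{5/2}.$$

The next two lemmas are conditional on $\mathcal D_1$ and assume that $\gamma$ is below a small constant. Put
$$\iota=\frac{m-4-2\theta}6,\qquad\nu=2+2\iota,\qquad g=\frac1n\sum_ix_i\varepsilon_i^\top .$$
Note that $2\nu+2(\theta+\iota)=m$ and $\theta+\iota\le\nu/2$.

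**Lemma A.2 (Bias and fluctuation).** *Suppose Assumptions 1 and 2 hold. Let $E=\{\lambda_{\min}(\widehat\Sigma)\ge1/(2K)\}$ and $F=\mathbb I_E(\widehat B_2-B^{\mathcal S})$. Then $\Pr(E^c)\le2e^{-cn}$ and $\|\mathbb EF\|_F\le Cq/n$. Moreover, for all unit vectors $u,a$ and all $j\in\mathcal S$,*
$$\mathbb E|\sqrt n\,u^\top(F-\mathbb EF-\Omega g)a|^\nu+\mathbb E\{\mathbb I_E|ns_{2j}^2-\Omega_{jj}|^\nu\}\le C(q/n)^{\theta+\iota}.$$

**Lemma A.3 (Linearization).** *Suppose Assumptions 1 and 2 hold. Fix unit vectors $a_j\in\mathbb R^H$ for $j\in\mathcal S$, and put $\delta=\gamma^{\iota/m}$. There are a nonrandom $b\in\mathbb R^{\mathcal S}$ and a sum $Z$ of independent centered vectors with entries bounded by $2\delta$ such that the following hold.*

1. *$\|b\|^2+\|\operatorname{cov}Z\|\le C\Lambda$ and $\max_j\operatorname{var}(Z_j)\le C$.*
2. *Under Assumption 3, $\operatorname{var}(Z_j)\ge1/(2K)$ whenever $j\in\mathcal A^c$ and $a_j\in\mathcal F$.*
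3. *Outside a random set of indices of expected size at most $C\Lambda$,*
$$|\sqrt n\,a_j^\top(\widehat B_{2j}-B_j)-Z_j-b_j|\le2\delta,\qquad|ns_{2j}^2-\Omega_{jj}|\le\delta^2,\qquad|Z_j|+|b_j|\le1/\delta .$$

We next construct the models of Theorem 4.3. The leading bias of least squares is proportional to the covariance between $\Omega x\varepsilon$ and $x^\top\Omega x$ (Chang, Kuchibhotla and Rinaldo, 2023, Remark 2). We make this covariance large and spread it over a block of inactive variables.

Partition $\{1,\ldots,q\}$ into $\mathcal A,\mathcal N_1,\mathcal N_2$, with $|\mathcal A|=\eta_n$, $|\mathcal N_1|=d$ and $\eta_n\le d=o(q)$. Let $X_{\mathcal A},G_1,G_2$ be standard normal vectors and let $\chi$ be a uniform sign, all independent. Put
$$V=\eta_n^{-1/2}\sum_{j\in\mathcal A}X_j,\qquad f=Y=\operatorname{sign}(V),\qquad\varepsilon=Y-\sqrt{2/\pi}\,V,\qquad\sigma^2=\mathbb E\varepsilon^2=1-2/\pi .$$
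For $\varrho\in(0,1/2]$, let $\vartheta=\varrho d^{-1/2}\mathbf 1\in\mathbb R^d$ and
$$X_{\mathcal N_1}=\chi\,\frac\varepsilon\sigma\,\vartheta+(I-\vartheta\vartheta^\top)^{1/2}G_1,\qquad X_{\mathcal N_2}=\sqrt2\,\mathbb I(\chi=1)\,G_2 .\tag{A.1}$$

Direct calculation gives $\operatorname{cov}(X)=I$ and $\mathbb E(X\varepsilon)=0$. Thus $B_j=\{2/(\pi\eta_n)\}^{1/2}$ on $\mathcal A$, and $B_j=0$ elsewhere. Since $\mathbb E(X_{\mathcal A^c}\mid X_{\mathcal A})=0$, the function $\mathbb E(X\mid V)$ is linear. Assumption 5 holds with an absolute constant. Assumption 3 holds because $\mathbb E(X_j^2\varepsilon^2)\ge3\sigma^2/4$ for $j\in\mathcal A^c$.

**Lemma A.4 (Least squares in the example).** *In model (A.1), suppose $\eta_n\to\infty$ and $q=o(n)$, and put $\mu=\varrho q/\sqrt{nd}$. Let $\widehat B$ and $s_j$ be the least squares estimator and its scales from $n$ observations. Then $\max_j|ns_j^2-1|=o_p(1)$ and $n\|\widehat B-B\|^2=O_p(q)$. Moreover, there is $G\sim N(0,I_d)$ such that*
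$$\|\sqrt n\,\widehat B_{\mathcal N_1}-\sigma(G-\mu\mathbf 1)\|=o_p\{(1+\mu)\sqrt d\},\qquad\sqrt n\,\|\widehat B_{\mathcal A}-B_{\mathcal A}\|=O_p\{(1+\mu)\sqrt d\}.$$

For Algorithm 1, put $\Delta_l=\Theta_l-B^{\mathcal S}$ and $\Gamma=I-\widehat\Omega\Sigma$. Step 3 becomes
$$\Delta_l=\Gamma\Delta_{l-1}+\widehat\Omega\zeta_l,\qquad\zeta_l=\frac1{|I_l|}\sum_{i\in I_l}x_i(\varepsilon_i^\top-x_i^\top\Delta_{l-1})+\Sigma\Delta_{l-1}.\tag{A.2}$$
Given the earlier folds, $\zeta_l$ is an average of independent centered matrices.

**Lemma A.5 (Bias of the iteration).** *Suppose Assumptions 1 and 5 hold and $\kappa$ is below a small constant. Condition on $\mathcal D_1$ and fix unit vectors $a_j$. With probability at least $1-2e^{-q}-C\kappa^{1/4}$,*
$$\|\widehat\Omega-\Omega\|+\|\Delta_J\|_F\le C\kappa^{1/4},\qquad\max_j\sqrt n\,|e_j^\top\Gamma\Delta_Ja_j|\le C\kappa^{1/4}/\sqrt{\log n}.$$

### Proof of Theorem 4.1

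Condition on $\mathcal D_1$. Since $R\le q$ and $\mathrm{FDP}\le1$, we may assume that $k\le q$ and that $\Lambda/k$ is below a small constant. Then $\gamma\le\gamma^\theta\le\Lambda/k$. Also $k\ge q\gamma^\theta$, so $\ell\le\log(e/\gamma)$.

Let $U_j$ be the projection of $\widehat B_{1j}/s_{1j}$ on $\mathcal F$, and put $\mathcal J=\{j\in\mathcal S\cap\mathcal A^c:U_j\ne0\}$. The rows of $\widehat B_2$ lie in $\mathcal F$ almost surely. Hence inactive variables outside $\mathcal J$ have $W_j=0$, and we may assume $\mathcal J\neq\emptyset$. For $j\in\mathcal J$ put
$$a_j=U_j/\|U_j\|,\qquad w_j=\|U_j\|\,\Omega_{jj}^{-1/2},\qquad T_j=\Omega_{jj}^{1/2}\,a_j^\top\widehat B_{2j}/s_{2j},$$
so that $W_j=w_jT_j$. Choose the other $a_j$ arbitrarily.

If $j\in\mathcal J$ is not exceptional in Lemma A.3, then $B_j=0$ gives
$$T_j=\{1+O(\delta^2)\}\{Z_j+b_j+O(\delta)\}=Z_j+b_j+O(\delta).$$
Apply Lemma A.1 with $\tau=2\delta$ and with $C\delta$ in place of $\delta$. We obtain
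$$\rho\le C\Lambda/k+C\delta^{1/2}\log^{5/2}(e/\gamma)\le C(\Lambda/k)^{\iota/(3m)}.$$

On the event $R\ge k$, definition (2) gives $V_-(L)\le\alpha R$. Also $V_+(L)\le R$. Therefore
$$\mathrm{FDP}=\frac{V_+(L)}R\le\frac{V_-(L)+\Psi\{k+V_+(L)+V_-(L)\}}R\le\alpha+3\Psi .\tag{A.3}$$
Taking expectations proves the theorem with $c=\iota/(12m)$. $\square$

### Proof of Theorem 4.2

The hypotheses give $\Lambda=o_p(\eta_n)$. Since $\eta_n\le\bar q_n$ eventually, (4) also gives $\gamma\to0$.

Apply Lemma A.3 $H$ times, each time with all $a_j$ equal to one coordinate vector of $\mathbb R^H$. By Bernstein's inequality, for $z\ge1$,
$$\Pr(|Z_j|>z\mid\mathcal D_1)\le2e^{-cz^2}+2e^{-c/\delta}\le2e^{-cz^2}+C\gamma .$$
Take $z$ to be any fixed positive multiple of $\sqrt n\beta_n$. Then $\bar q_ne^{-cz^2}=o(\eta_n)$ by Assumption 4, and $q\gamma=o(\eta_n)$ by (4). At most $C\Lambda$ indices have $|b_j|>1$. Hence the second stage has the property stated for the first stage in Assumption 4(b).

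Fix $\epsilon=1/(5K)$ and put $t_n=n\beta_n^2/(4K)$. For all but $o_p(\eta_n)$ indices, both estimates are within $\epsilon\beta_n$ of $B_j$, and
$$n/(2K)\le(s_{1j}s_{2j})^{-1}\le2Kn .$$
For these indices, the inequality $u^\top v\ge-\|u-v\|^2/4$ gives $W_j\ge-2K\epsilon^2n\beta_n^2>-t_n$. If in addition $j\in\mathcal C$, then
$$\widehat B_{1j}^\top\widehat B_{2j}\ge(1-2\epsilon-\epsilon^2)\|B_j\|^2\ge\beta_n^2/2,$$
so $W_j\ge t_n$.

By (3), all but $o_p(\eta_n)$ members of $\mathcal C$ are selected. In particular $\Pr(R\ge\eta_n/2)\to1$. Theorem 4.1 with $k=\eta_n/2$ and bounded convergence now give $\mathbb E(\mathrm{FDP}-\alpha)_+\to0$, which proves the other two conclusions. The equivalence for $\theta=1$ follows from $\bar q_n/\sqrt n\le1+\bar q_n^2/n$. $\square$

### Proof of Theorem 4.3

We use model (A.1). Note that $\eta_n=O(q^2/n)=o(q)$.

*Part 1.* Choose an integer $M$ with $M/(M+2)>\alpha$, and put $d=M\eta_n$. Choose a constant $\mu>0$ so small that $\varrho=\mu\sqrt{nd}/q\le1/2$ for large $n$. The first stage is least squares with its usual scales, except that the coefficients in $\mathcal N_2$ are divided by $n$. Since $B_{\mathcal N_2}=0$, this only reduces their errors.

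By Lemma A.4, $n\|\widehat B_1-B\|^2=O_p(\eta_n)$. Take $\beta_n=\{2/(\pi\eta_n)\}^{1/2}$. Then $n\beta_n^2/\log(eq/\eta_n)\to\infty$, and Assumption 4 holds.

For independent standard normal variables $N_1,N_2$, put
$$P_\pm(t)=\Pr\{\pm\sigma^2(N_1-\mu)(N_2-\mu)\ge t\}.$$
Given their absolute values, the two factors are independent, and each is negative with probability greater than $1/2$. Hence $P_+(t)>P_-(t)$ for every $t\ge0$.

The function $MP_+/(1+MP_+)$ is continuous and strictly decreasing. It exceeds $\alpha$ at $0$ and tends to zero. For $t>0$ slightly below the point where it equals $\alpha$, we therefore have
$$\frac{MP_-(t)}{1+MP_+(t)}<\alpha<\frac{MP_+(t)}{1+MP_+(t)}.\tag{A.4}$$

Fix such a $t$ and apply Lemma A.4 to both halves. The three blocks behave as follows.

- Since $\sqrt n\beta_n\to\infty$, all but $o_p(\eta_n)$ active variables have $W_j\ge t$.
- On $\mathcal N_1$, the error in the normal approximation exceeds any fixed constant at only $o_p(d)$ coordinates. The law of large numbers and the continuity of $P_\pm$ give $d^{-1}\#\{j\in\mathcal N_1:\pm W_j\ge t\}\to P_\pm(t)$ in probability.
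- On $\mathcal N_2$, $\max_j|W_j|=O_p(q/n)=o_p(1)$.

By (3) and the left inequality in (A.4), all variables with $W_j\ge t$ are selected with probability tending to one. There are at most $\eta_n$ true discoveries, so
$$\mathrm{FDP}\ge\frac{MP_+(t)}{1+MP_+(t)}-o_p(1).$$
The right inequality in (A.4) proves Part 1.

*Part 2.* Take $\varrho=1/2$. Let $d/\eta_n\to\infty$ so slowly that $\mu^2=q^2/(4nd)$ satisfies $\mu^2/\log(q/\eta_n)\to\infty$. Then $d=o(q)$. Put $t_n=\sigma^2\mu^2/2$. By Lemma A.4, all but $o_p(d)$ members of $\mathcal N_1$ have $W_j\ge t_n$.

Rotating $G_2$ rotates $\widehat B_{\mathcal N_2}$, so this vector is spherically symmetric. Also $n\|\widehat B_{\mathcal N_2}\|^2=O_p(q)$ and $|\mathcal N_2|\sim q$. Thus $\sqrt n\widehat B_{\mathcal N_2}$ can be represented as a standard normal vector times an $O_p(1)$ scalar. For every fixed $c>0$ we have $qe^{-c\mu^2}=o(\eta_n)$. Hence, on each half, only $o_p(\eta_n)$ of its coordinates exceed $\sigma\mu/2$ in absolute value. So only $o_p(\eta_n)$ members of $\mathcal N_2$ have $|W_j|\ge t_n$.

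It follows that $\#\{j:W_j\le-t_n\}\le\eta_n+o_p(d)=o_p(d)$. By (3), $\mathrm{FDP}\ge d/(d+\eta_n)-o_p(1)$, which tends to one. $\square$

### Proof of Theorem 4.4

We may assume that $k\le q$ and that $\kappa$ is small. The rows of every $\Theta_l$ lie in $\mathcal F$. Define $U_j$, $\mathcal J$ and $a_j$ as in the proof of Theorem 4.1. Condition on $\mathcal D_1$ and on the folds $I_0,\ldots,I_J$, and work on the event of Lemma A.5. Its complement has probability at most $2/k+C\kappa^{1/4}$.

Let $n'=|I_{J+1}|\ge n(1-3\kappa^{1/4})$. By (A.2),
$$\sqrt{n'}\,a_j^\top(\widehat B_{2j}-B_j)=b_j+\sqrt{n'}\,e_j^\top\Gamma\Delta_Ja_j+\frac1{\sqrt{n'}}\sum_{i\in I_{J+1}}\xi_{ij}.\tag{A.5}$$
Here $b_j=\sqrt{n'}a_j^\top(B_j^{\mathcal S}-B_j)$, so that $\|b\|^2\le\omega$. The variable $\xi_{ij}$ is the centered version of
$$(e_j^\top\widehat\Omega x_i)\,a_j^\top(\varepsilon_i-\Delta_J^\top x_i).$$

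The $\xi_{ij}$ have bounded sub-exponential norms. They differ from $(e_j^\top\Omega x_i)a_j^\top\varepsilon_i$ by at most $C\kappa^{1/4}$ in $L^2$. The calculation (S.5) below, with $\widehat\Omega$ and $\varepsilon_i-\Delta_J^\top x_i$ in place of $\Omega$ and $\varepsilon_i$, gives $\|\operatorname{cov}\xi_i\|\le C$.

Truncate each $\xi_{ij}$ at $n^{1/4}$, center again, and call the normalized sum $Z$. The discarded part is nonzero with probability at most $Ce^{-cn^{1/4}}$, and its second moment obeys the same bound. Let $T_j$ be the left side of (A.5) for $j\in\mathcal J$, and let $w_j=\|U_j\|/(\sqrt{n'}s_{2j})$. Then $W_j=w_jT_j$, and Lemma A.1 applies with
$$\tau=Cn^{-1/4},\qquad\delta=C\kappa^{1/4}/\sqrt{\log n},\qquad\|\operatorname{cov}Z\|+\mathbb ED\le C .$$
Since $\ell\le\log(en)$ and $\kappa\ge1/n$, we get $\rho\le C\{(1+\omega)/k+\kappa^{1/10}\}$. Inequality (A.3) proves the finite-sample bound.

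For the asymptotic statement, note that $q\ge\eta_n$ with probability tending to one. The event of Lemma A.5 therefore has probability tending to one. Use (A.5) with all $a_j$ equal to one coordinate vector. For $z\ge1$, Bernstein's inequality gives
$$\Pr(|Z_j|>z)\le2e^{-cz^2}+2e^{-cn^{1/4}}.$$
Also $ns_{2j}^2=\Omega_{jj}+o(1)$ uniformly in $j$, and at most $\omega$ indices have $|b_j|>1$. So the second stage again has the property in Assumption 4(b). The rest of the proof of Theorem 4.2 applies, with the bound just proved in place of Theorem 4.1. $\square$

## References

Agrawalla, B., Balasubramanian, K., and Ghosal, P. (2025), "Statistical inference for linear functionals of online least-squares SGD when $t\gtrsim d^{1+\delta}$," arXiv:2510.19734.

Barber, R. F. and Candès, E. J. (2015), "Controlling the false discovery rate via knockoffs," *The Annals of Statistics*, 43, 2055–2085.

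Benjamini, Y. and Hochberg, Y. (1995), "Controlling the false discovery rate: a practical and powerful approach to multiple testing," *Journal of the Royal Statistical Society, Series B*, 57, 289–300.

Burkholder, D. L. (1988), "Sharp inequalities for martingales and stochastic integrals," *Astérisque*, 157–158, 75–94.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018), "Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection," *Journal of the Royal Statistical Society, Series B*, 80, 551–577.

Chang, W. and Kuchibhotla, A. K. (2026), "Sharp debiasing for smooth functional estimation in Banach spaces," preprint.

Chang, W., Kuchibhotla, A. K., and Rinaldo, A. (2023), "Inference for projection parameters in linear regression: beyond $d=o(n^{1/2})$," arXiv:2307.00795.

Dai, C., Lin, B., Xing, X., and Liu, J. S. (2023), "False discovery rate control via data splitting," *Journal of the American Statistical Association*, 118, 2503–2520.

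Du, L., Guo, X., Sun, W., and Zou, C. (2023), "False discovery rate control under general dependence by symmetrized data aggregation," *Journal of the American Statistical Association*, 118, 607–621.

Guo, X., Li, R., Zhang, Z., and Zou, C. (2024), "Model-free statistical inference on high-dimensional data," *Journal of the American Statistical Association*.

Han, Y., Guo, X., and Zou, C. (2022), "Model-free controlled variable selection via data splitting," arXiv:2210.12382.

Li, K.-C. (1991), "Sliced inverse regression for dimension reduction," *Journal of the American Statistical Association*, 86, 316–327.

Liu, W. (2013), "Gaussian graphical model estimation with false discovery rate control," *The Annals of Statistics*, 41, 2948–2978.

Mammen, E. (1993), "Bootstrap and wild bootstrap for high dimensional linear models," *The Annals of Statistics*, 21, 255–285.

Oliveira, R. I. (2016), "The lower tail of random quadratic forms with applications to ordinary least squares," *Probability Theory and Related Fields*, 166, 1175–1194.

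Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wen, M., Ren, H., and Zou, C. (2026), "Controlling the false discovery rate via model-agnostic importance measures," arXiv:2610.21360.

Yin, X. and Cook, R. D. (2002), "Dimension reduction for the conditional $k$th moment in regression," *Journal of the Royal Statistical Society, Series B*, 64, 159–175.

Zaitsev, A. Yu. (1987), "On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions," *Probability Theory and Related Fields*, 74, 535–566.

Zhang, X. (2026), "Mirror and knockoff+ thresholds under dependence," arXiv:2607.17084.

Zhao, Z. and Xing, X. (2022), "On the testing of multiple hypothesis in sliced inverse regression," arXiv:2210.05873.

## Supplementary Material

### S1. Additional lemmas

Besides Bernstein's inequalities for bounded and sub-exponential summands (Vershynin, 2018, Section 2.8), we use four published results.

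**Lemma S.1 (Zaitsev, 1987, Theorem 1.1).** *Let $Z$ be a sum of independent centered vectors in $\mathbb R$ or $\mathbb R^2$ with entries bounded by $\tau$. Let $G$ be centered normal with the same covariance. For every Borel set $A$ and every $\lambda>0$,*
$$\Pr(Z\in A)\le\Pr(G\in A^\lambda)+Ce^{-c\lambda/\tau},$$
*where $A^\lambda$ is the $\lambda$-neighborhood of $A$ and $c,C$ are absolute. The same holds with $Z$ and $G$ interchanged.*

**Lemma S.2 (Burkholder, 1988, with Minkowski's inequality).** *For martingale differences $d_i$ in a Euclidean space and $t\ge2$,*
$$\Big\|\sum_id_i\Big\|_{L^t}\le(t-1)\Big(\sum_i\|d_i\|_{L^t}^2\Big)^{1/2}.$$

**Lemma S.3 (Oliveira, 2016, Theorem 1.1).** *Suppose $\{\mathbb E(u^\top x)^4\}^{1/2}\le h\,u^\top\Sigma u$ for all $u\in\mathbb R^q$. For every $z>0$, with probability at least $1-2e^{-z}$,*
$$\widehat\Sigma\succeq\big\{1-Ch\sqrt{(q+z)/n}\big\}\Sigma,$$
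*where $C$ is absolute.*

**Lemma S.4 (Vershynin, 2018, Theorem 4.6.1).** *Under Assumptions 1 and 5, the sample second moment matrix of $N\ge q$ copies of $x$ is within $C\sqrt{q/N}$ of $\Sigma$ in operator norm, with probability at least $1-2e^{-q}$.*

### S2. Proofs of lemmas in Appendix

**Proof of Lemma A.1.** Since $\Psi\le1$, we may assume that $\rho$ is small. Let $G\sim N(0,\operatorname{cov}Z)$ and $\sigma_j^2=\operatorname{var}(Z_j)$. For $t\in[0,\infty]$ and $z\in\mathbb R$, put
$$N(t,z)=k+\#\{j:Z_j+b_j+z\ge t/w_j\}.$$
Define $N_G(t,z)$ in the same way from $G$, and let
$$\mu(t,z)=\mathbb EN_G(t,z)=k+\sum_j\bar\Phi\Big(\frac{t/w_j-b_j-z}{\sigma_j}\Big).$$
Let $\mu_-$ be the same function with $-b$ in place of $b$.

*Step 1: the bias.* By the Cauchy–Schwarz inequality,
$$\phi(y)=\int_y^\infty u\phi(u)\,du\le\bar\Phi(y)^{1/2}.$$
Hence $\bar\Phi^{1/2}$ is $1/2$-Lipschitz. The Euclidean triangle inequality then gives
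$$|\mu(t,0)^{1/2}-\mu_-(t,0)^{1/2}|\le\Big(\sum_jb_j^2/\sigma_j^2\Big)^{1/2}\le C\|b\| .$$
Both means are at least $k$. Therefore, uniformly in $t$,
$$\mu(t,0)/\mu_-(t,0)=1+O(\rho^{1/2}).\tag{S.1}$$

*Step 2: small shifts.* The Mills ratio bound gives $\phi(y)\le(1+y_+)\bar\Phi(y)$. For $y\ge\sqrt{2\ell}$ we have $\phi(y)\le k/q$. So for all $y$,
$$\phi(y)\le(1+\sqrt{2\ell})\bar\Phi(y)+k/q .$$
It follows that $0\le\partial_z\mu\le C\sqrt\ell\,\mu$, and hence
$$|\log\mu(t,z)-\log\mu(t,z')|\le C\sqrt\ell\,|z-z'|.\tag{S.2}$$

*Step 3: a second moment.* We use the standard Hermite expansion of the indicators in $N_G$. Let $\mathbf R$ be the correlation matrix of $G$, and let $c_l$ be the vector of their $l$th coefficients in the orthonormal Hermite basis. Schur's product theorem gives $\|\mathbf R^{\circ l}\|\le\|\mathbf R\|$ for the entrywise powers with $l\geq1$. Therefore
$$\operatorname{var}N_G(t,z)=\sum_{l\ge1}c_l^\top\mathbf R^{\circ l}c_l\le\|\mathbf R\|\sum_{l\ge1}\|c_l\|^2\le C\|\operatorname{cov}Z\|\,\mu(t,z).$$

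Apply Lemma S.1 to each coordinate and each pair of coordinates, with $\lambda=\tau^{1/2}\ell$. Since $\tau$ is small, each error is at most $Ce^{-c\ell/\sqrt\tau}\le\tau(k/q)^2$. Summing the errors gives
$$\mathbb EN(t,z)\ge\mu(t,z-\lambda)-\tau k,\qquad\mathbb EN(t,z)^2\le\mathbb EN_G(t,z+\lambda)^2+3\tau k^2 .$$
Combining these with (S.2),
$$\mathbb E\Big\{\frac{N(t,z)}{\mu(t,z)}-1\Big\}^2\le C\tau^{1/2}\ell^{3/2}+\frac{C\|\operatorname{cov}Z\|}{\mu(t,z)}.\tag{S.3}$$

*Step 4: all thresholds.* We use a grid argument, as in Liu (2013) and HGZ. Put $\epsilon=\rho^{1/4}$ and fix $z\in\{-\delta,\delta\}$. The function $\mu(\cdot,z)$ decreases continuously from at most $2q$ to $k$. Form a grid from $0$, $\infty$ and the points at which $\mu(t,z)=k(1+\epsilon)^i$ for an integer $i\ge1$. The grid has at most $C\ell/\epsilon$ points, and the sum of $1/\mu$ over it is at most $C/(\epsilon k)$.

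By (S.3) and Markov's inequality, $|N/\mu-1|\le\epsilon$ on the whole grid, except with probability $C\rho/\epsilon^3=C\epsilon$. By monotonicity, we then have $N/\mu=1+O(\epsilon)$ for all $t$.

Next, $\Pr(D>\epsilon k)\le\epsilon$ and
$$N(t,-\delta)-D\le k+V_+(t)\le N(t,\delta)+D .$$
Together with (S.2), this gives $k+V_+(t)=\mu(t,0)\{1+O(\epsilon)\}$ for all $t$, except with probability $C\epsilon$. The same argument for $(-Z,-b,-T)$ gives $k+V_-(t)=\mu_-(t,0)\{1+O(\epsilon)\}$. By (S.1), $\Psi\le C\epsilon$ except with probability $C\epsilon$. $\square$

**Proof of Lemma A.2.** The assumptions imply $\|B^{\mathcal S}\|_F\le C$, $\|\varepsilon\|_{L^m}\le C$ and $\|x\|_{L^m}\le K\sqrt q$. By Lemma S.2, for every fixed unit vector $v$,
$$\|g\|_{L^{m/2}}+\|(\widehat\Sigma-\Sigma)v\|_{L^{m/2}}\le C\sqrt{q/n}.\tag{S.4}$$
The bound for $s_{2j}$ follows from $\theta+\iota\le\nu/2$ and the identity
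$$ns_{2j}^2-\Omega_{jj}=e_j^\top\widehat\Sigma^{-1}(\Sigma-\widehat\Sigma)\Omega e_j .$$

Let $\widehat\Sigma_{-i}$ and $g_{-i}$ omit observation $i$ but keep the divisor $n$. They also satisfy (S.4). Put
$$E_i=\{\lambda_{\min}(\widehat\Sigma_{-i})\ge1/(2K)\},\qquad F_{-i}=\mathbb I_{E_i}\widehat\Sigma_{-i}^{-1}g_{-i}.$$
Then $E_i\subseteq E$, and Lemma S.3 gives $\Pr(E_i^c)\le2e^{-cn}$. On $E_1$, let $h=x_1^\top\widehat\Sigma_{-1}^{-1}x_1/n$, so that $h\le C\|x_1\|^2/n$. The Sherman–Morrison formula gives
$$\widehat\Sigma^{-1}x_1=\frac{\widehat\Sigma_{-1}^{-1}x_1}{1+h},\qquad F-F_{-1}=\frac{\widehat\Sigma_{-1}^{-1}x_1(\varepsilon_1^\top-x_1^\top F_{-1})}{n(1+h)} .$$
Write $v=\Omega u$ and, on $E_1$, $\hat v=\widehat\Sigma_{-1}^{-1}u$. Note that $\hat v$ and $E_1$ are independent of the first observation.

*The mean.* By exchangeability,
$$\mathbb E(u^\top Fa)=\mathbb E(\mathbb I_E\,u^\top\widehat\Sigma^{-1}x_1\varepsilon_1^\top a).$$
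The contribution of $E\setminus E_1$ is at most $C\sqrt q\,e^{-cn}$ in absolute value. Since $\mathbb E(x_1\varepsilon_1^\top)=0$, the contribution of $E_1$ equals
$$-\mathbb E\Big\{\mathbb I_{E_1}(\hat v^\top x_1)(\varepsilon_1^\top a)\frac h{1+h}\Big\}.$$
By Hölder's inequality, this is at most $Cq/n$ in absolute value. The bound holds for all unit vectors $u,a$, and $H$ is fixed. Hence $\|\mathbb EF\|_F\le Cq/n$.

*The fluctuation.* Put $Q=\sqrt n\,u^\top(F-\Omega g)a$ and $Q_{-i}=\sqrt n\,u^\top(F_{-i}-\Omega g_{-i})a$. On $E_1$,
$$\sqrt n\,|Q-Q_{-1}|\le|(\hat v-v)^\top x_1|\,\|\varepsilon_1\|+|\hat v^\top x_1|\,|x_1^\top F_{-1}a|+|v^\top x_1|\,\|\varepsilon_1\|\min(h,1).$$
We have $\|\hat v-v\|\le C\|(\widehat\Sigma_{-1}-\Sigma)v\|$ and $\|F_{-1}\|_F\le C\|g_{-1}\|_F$. Condition on the other observations, and use $2\nu\le m$ and (S.4). This shows that the first two terms have $\nu$th moments at most $C(q/n)^{\nu/2}$.

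For the third term, use $\min(h,1)^\nu\le h^{\theta+\iota}$. Since $2\nu+2(\theta+\iota)=m$, Hölder's inequality bounds its $\nu$th moment by $C(q/n)^{\theta+\iota}$.

On $E_1^c$ we have $\sqrt n|Q-Q_{-1}|\le Cn\|g\|_F+C\|x_1\|\|\varepsilon_1\|$. The right side has $L^{m/2}$ norm at most $Cn$. As $\nu<m/2$, Hölder's inequality shows that this event contributes at most $Cn^\nu e^{-cn}$. Altogether,
$$\mathbb E|\sqrt n(Q-Q_{-1})|^\nu\le C(q/n)^{\theta+\iota}.$$

Since $Q_{-i}$ does not involve observation $i$, the $i$th Doob martingale difference of $Q$ has $L^\nu$ norm at most $2\|Q-Q_{-i}\|_{L^\nu}$. Lemma S.2 gives $\mathbb E|Q-\mathbb EQ|^\nu\le C(q/n)^{\theta+\iota}$, as required. $\square$

**Proof of Lemma A.3.** Put
$$\xi_{ij}=(e_j^\top\Omega x_i)(a_j^\top\varepsilon_i),\qquad b_j=\sqrt n\,a_j^\top\{B_j^{\mathcal S}-B_j+(\mathbb EF)_j\},$$
$$r_j=\sqrt n\,e_j^\top(F-\mathbb EF-\Omega g)a_j .$$
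On $E$,
$$\sqrt n\,a_j^\top(\widehat B_{2j}-B_j)=n^{-1/2}\sum_i\xi_{ij}+b_j+r_j .$$
Lemma A.2 gives $\|b\|^2\le2\omega+Cq^2/n\le C\Lambda$.

The $\xi_{ij}$ are centered, and $\|\xi_{ij}\|_{L^{m/2}}\le C$. For a unit vector $u$, let $u^{(l)}=(u_ja_{jl})_{j\in\mathcal S}$, so that $\|u^{(l)}\|\le1$. Then
$$\Big\|\sum_ju_j\xi_{ij}\Big\|_{L^2}\le\sum_{l=1}^H\|x_i^\top\Omega u^{(l)}\|_{L^4}\,\|\varepsilon_{il}\|_{L^4}\le C .\tag{S.5}$$
Thus $\|\operatorname{cov}\xi_i\|\le C$.

Let $\xi_{ij}'=\xi_{ij}\mathbb I(|\xi_{ij}|\le\delta\sqrt n)$ and $\xi_{ij}''=\xi_{ij}-\xi_{ij}'$. Define $Z_j=n^{-1/2}\sum_i(\xi_{ij}'-\mathbb E\xi_{ij}')$. Since
$$n^{1-m/4}\delta^{-m/2}=(n^{-1/2})^{\theta+3\iota}\gamma^{-\iota/2}\le\gamma^\theta,$$
the moment bound yields
$$n\Pr(\xi_{ij}''\ne0)\le C\gamma^\theta,\qquad\sqrt n\,\mathbb E|\xi_{ij}''|\le C\delta\gamma^\theta\le\delta,\qquad\mathbb E(\xi_{ij}'')^2\le C\gamma^\theta .$$
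The last inequality gives both bounds on $\operatorname{var}(Z_j)$. It also gives
$$\|\operatorname{cov}Z\|\le2\|\operatorname{cov}\xi_i\|+2\sum_j\mathbb E(\xi_{ij}'')^2\le C\Lambda .$$

It remains to count the exceptional indices. By Lemma A.2 and $2\nu\le m$,
$$\Pr(|r_j|>\delta)+\Pr(E,\ |ns_{2j}^2-\Omega_{jj}|>\delta^2)\le C\gamma^{\theta+\iota}\delta^{-2\nu}\le C\gamma^\theta .$$
Bernstein's inequality gives $\Pr\{|Z_j|>1/(2\delta)\}\le2e^{-c/\delta^2}\le C\gamma$. Coordinate $j$ is affected by truncation with probability at most $C\gamma^\theta$. At most $\|b\|^2$ indices have $|b_j|>1/(2\delta)$. Finally, declaring all indices exceptional on $E^c$ adds at most $2qe^{-cn}\le C$ to the expected count. These contributions sum to at most $C\Lambda$. $\square$

**Proof of Lemma A.4.** Lemma S.4 gives $\|\widehat\Sigma-I\|=o_p(1)$. Also $\mathbb E\|g\|^2\le Cq/n$. These facts prove the first two claims.

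Let $\mathbf U$ be the design matrix for $\mathcal A\cup\mathcal N_1$ and let $\boldsymbol\varepsilon\in\mathbb R^n$ be the vector of the $\varepsilon_i$. Let $\mathbf P$ be the projection onto the columns indexed by $\mathcal N_2$. The matrix $\mathbf U^\top(I-\mathbf P)\mathbf U/n$ is a Schur complement of $\widehat\Sigma$, so it equals $I+o_p(1)$ in operator norm. Hence
$$\sqrt n(\widehat B-B)_{\mathcal A\cup\mathcal N_1}=\{I+o_p(1)\}\,n^{-1/2}\mathbf U^\top(I-\mathbf P)\boldsymbol\varepsilon .\tag{S.6}$$

The $\mathcal A$-block of $n^{-1/2}\mathbf U^\top\boldsymbol\varepsilon$ has norm $O_p(\sqrt{\eta_n})$. Put $G=\sum_iG_{1i}\varepsilon_i/\|\boldsymbol\varepsilon\|$, which is standard normal. The $\mathcal N_1$-block equals
$$\frac{\vartheta}{\sigma\sqrt n}\sum_i\chi_i\varepsilon_i^2+\frac{\|\boldsymbol\varepsilon\|}{\sqrt n}(I-\vartheta\vartheta^\top)^{1/2}G .$$
It differs from $\sigma G$ by $o_p(\sqrt d)$ in norm.

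Let $I_+=\{i:\chi_i=1\}$ and $n_+=|I_+|$. We may assume $n_+\ge n/3>q$. Let $\boldsymbol\varepsilon_+$ be $\boldsymbol\varepsilon$ with the entries outside $I_+$ set to zero. Given $I_+$, $\mathbf U$ and $\boldsymbol\varepsilon$, the matrix $\mathbf P$ is a uniformly distributed projection of rank $|\mathcal N_2|$ in $\mathbb R^{I_+}$. Therefore
$$\mathbf P\boldsymbol\varepsilon=\upsilon\,\boldsymbol\varepsilon_++\sqrt{\upsilon(1-\upsilon)}\,\|\boldsymbol\varepsilon_+\|\,\mathbf w .$$
Here $\upsilon$ has the beta law with parameters $|\mathcal N_2|/2$ and $(n_+-|\mathcal N_2|)/2$. The vector $\mathbf w$ is uniform on the unit sphere orthogonal to $\boldsymbol\varepsilon_+$ in $\mathbb R^{I_+}$.

We have $\upsilon=(q/n_+)\{1+o_p(1)\}$. The conditional mean of $\|\mathbf U^\top\mathbf w\|^2$ is at most $\|\mathbf U\|_F^2/(n_+-1)=O_p(d)$. So the second term contributes $O_p(\sqrt{qd/n})=o_p(\sqrt d)$ to $n^{-1/2}\mathbf U^\top\mathbf P\boldsymbol\varepsilon$.

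For the first term, $\mathbb E(X_{\mathcal A}\varepsilon\mid\chi=1)=0$ and $\mathbb E(X_{\mathcal N_1}\varepsilon\mid\chi=1)=\sigma\vartheta$. Hence $\mathbf U^\top\boldsymbol\varepsilon_+/n_+$ is within $O_p(\sqrt{d/n})$ of $(0,\sigma\vartheta)$. Since $q\vartheta/\sqrt n=\mu\mathbf 1$, we conclude that
$$\|n^{-1/2}\mathbf U^\top\mathbf P\boldsymbol\varepsilon-(0,\sigma\mu\mathbf 1)\|=o_p\{(1+\mu)\sqrt d\}.$$
Substitution in (S.6) proves the remaining claims. $\square$

**Proof of Lemma A.5.** The choice of $n_0$ gives $n_0\ge n^{3/4}/2$ and $qJ^2/n_0\le C\kappa^{3/4}$. By Lemma S.4, except with probability $2e^{-q}$,
$$\|\widehat\Omega-\Omega\|+\|\Gamma\|\le\psi:=C\sqrt{q/n_0}.$$
Condition on such a fold $I_0$, and note that $J\psi\le C\kappa^{3/8}$.

Let $C_0=\max(1,\|B^{\mathcal S}\|_F)$, so that $\|\Delta_0\|_F\le C_0\le C$. Fix $1\le l\le J$, condition on the earlier folds, and suppose $\|\Delta_{l-1}\|_F\le C_0$. Then $\mathbb E\|\widehat\Omega\zeta_l\|_F^2\le CqJ/n_0$. By Markov's inequality,
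$$\|\widehat\Omega\zeta_l\|_F\le\kappa^{1/4}\tag{S.7}$$
except with probability $C\kappa^{1/4}/J$.

Since $|I_l|\ge\log n$, the sub-exponential Bernstein inequality and a union bound give
$$\max_j|e_j^\top\Gamma^{J+1-l}\widehat\Omega\zeta_la_j|\le C\psi^{J+1-l}\sqrt{\log n/|I_l|}\tag{S.8}$$
except with probability $n^{-2}$.

On (S.7), the recursion (A.2) gives $\|\Delta_l\|_F\le\psi C_0+\kappa^{1/4}\le C\kappa^{1/4}\le C_0$. By induction, (S.7) and (S.8) hold for all $l\le J$, except with probability $C\kappa^{1/4}$. This proves the first assertion.

For the second, unroll (A.2):
$$\Gamma\Delta_J=\Gamma^{J+1}\Delta_0+\sum_{l=1}^J\Gamma^{J+1-l}\widehat\Omega\zeta_l .$$
Since $\psi\le e^{-2}$, the first term has norm at most $Cn^{-2}$. By (S.8) and $\sqrt J\psi\le1$,
$$\begin{aligned}
\max_j\sqrt n\,|e_j^\top\Gamma\Delta_Ja_j|&\le Cn^{-3/2}+C\sqrt{\frac{n\log n}{n_0}}\Big(\psi+\sqrt J\sum_{r\ge2}\psi^r\Big)\\
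&\le Cn^{-3/2}+\frac{C\sqrt{nq\log n}}{n_0}\le\frac{C\kappa^{1/4}}{\sqrt{\log n}} .\qquad\square
\end{aligned}$$
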